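# Minimax calibration of qRT-PCR, microarray and RNA-Seq expression data: a sharp two-term risk expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration against qRT-PCR places microarray and RNA-Seq measurements of gene expression on a common scale. Sun, Kuczek and Zhu (2014) carried this out with three functional measurement error models. They expanded the variance of a calibrated expression level as $\gamma+\omega/n$, where $n$ genes are measured by qRT-PCR. In the same model, we construct estimates whose average mean squared error is at most $r+\kappa/n+o(1/n)$ on gene sets sufficiently larger than $n$. Here $r<\gamma$, and $\kappa$ is explicit. A local minimax bound over all estimates shows that neither term can be reduced. The leading term is attained, and is optimal, on smaller gene sets as well. The covariance of the structural estimates is also lowered to its minimax value. The expression levels are nonrandom, and no parametric form is assumed for their distribution.

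## 1. Introduction

The platforms that measure gene expression trade accuracy for coverage. A study may have qRT-PCR values for a few hundred genes, microarray values for thousands, and RNA-Seq values for most of the transcriptome. Since even qRT-PCR is noisy, combining them is a problem of comparative calibration [Barnett (1969), Fuller (1987)].

Sun, Kuczek and Zhu (2014), hereafter SKZ, estimate the platform biases and error variances from the $n$ genes common to all platforms. They then estimate each expression level by generalized least squares. Their Proposition 1 gives the limiting covariance $\Gamma$ of the first step. Their Proposition 2 gives the variance expansion $\gamma+\omega/n$ of the second. Neither result addresses optimality.

When biases and variances are known, the second step is a compound normal means problem [Robbins (1956)]. Zhang (1997) and Jiang and Zhang (2009) showed how to approach its oracle risk. For $N$ means drawn from a compactly supported prior, the minimax excess risk has order $N^{-1}(\log N/\log\log N)^2$ [Polyanskiy and Wu (2021), Chen and Wu (2026)].

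Less is known when other parameters must also be estimated. Ignatiadis and Wager (2019) and Chen (2022) obtain minimax rates, the latter up to logarithmic factors, when the prior depends on covariates or on known standard errors. Zhong, Su and Fan (2022) obtain first-order optimality in spiked matrix models. Second-order risk formulas are classical for normal priors [Prasad and Rao (1990)].

In genome-wide calibration, the main excess risk comes from learning the measurement scale from only $n$ genes. This article determines that cost, including its constant, when the distribution of the expression levels is unrestricted. To our knowledge, no such result was available. The construction separates the oracle rule into three functions, which can be learned without any calibration, and three coefficients, which are estimated efficiently. The lower bound perturbs the calibration while leaving the distribution of the data on the large gene sets exactly unchanged.

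Section 2 presents the estimates and results. Section 3 evaluates the constant for genome-wide designs, and Section 4 discusses limitations. All proofs are in the supplementary material that follows.

## 2. Measurement error models and calibration

Let $\mathcal A\subset\mathcal B\subset\mathcal C$ be the genes covered by qRT-PCR, microarray and RNA-Seq. Put $\mathcal S_1=\mathcal A$, $\mathcal S_2=\mathcal B-\mathcal A$ and $\mathcal S_3=\mathcal C-\mathcal B$, with sizes $N_1=n$, $N_2$ and $N_3$.

### 2.1. Single-lab scenario

The three platforms report
$$
X_j=\mu_j+\varepsilon_{1j},\qquad Y_j=\alpha_2+\beta_2\mu_j+\varepsilon_{2j},\qquad Z_j=\alpha_3+\beta_3\mu_j+\varepsilon_{3j},
\tag{2.1}
$$
where the $\varepsilon_{ij}\sim N(0,\sigma_i^2)$ are independent. The incidental parameters $\mu_j$ are fixed. The structural parameter $\theta=(\alpha_2,\alpha_3,\beta_2,\beta_3,\sigma_1^2,\sigma_2^2,\sigma_3^2)^\top$ lies in the set $\Theta$ where $\beta_2\beta_3\ne0$ and all variances are positive. We set $\alpha_1=0$ and $\beta_1=1$.

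For $j\in\mathcal S_k$, let $W_j$ be the vector of the $4-k$ available measurements. Within a given set, $\alpha$, $\beta$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$ are restricted to the available platforms. Define
$$
\begin{gathered}
v=\Sigma^{-1}\beta,\qquad \gamma_k=(\beta^\top v)^{-1},\qquad P=\Sigma^{-1}-\gamma_kvv^\top,\\
T=\gamma_kv^\top(W-\alpha),\qquad R=P(W-\alpha).
\end{gathered}
\tag{2.2}
$$
Then $T_j\sim N(\mu_j,\gamma_k)$ and $R_j\sim N(0,P)$ are independent. The calibrated estimate of SKZ is $T_j$ with $\theta$ estimated.

We consider sequences of systems indexed by $n$, with structural parameter $\theta_n$. Let $G_{kn}$ be the empirical distribution of the levels in $\mathcal S_k$, and $\Delta_{kn}$ its variance. Assume that $N_2,N_3\ge\sqrt n$ and that, for $k=1,2,3$,
$$
\theta_n\to\theta\in\Theta,\qquad G_{kn}\to G_k\text{ weakly},\qquad \Delta_{kn}\to\Delta_k\in(0,\infty),\qquad N_2/n\to\lambda\in[0,\infty].
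\tag{2.3}
$$
The mean of $G_{kn}$ then tends to the mean $\bar\mu_k$ of $G_k$. SKZ assume that the mean and variance converge on $\mathcal A$. If their condition holds on each set, every subsequence has a further subsequence satisfying (2.3).

Let $r_{kn}$ be the Bayes risk for estimating $\mu\sim G_{kn}$ from $W$ under $\theta_n$. This is the smallest average risk of a rule $\delta(W_j)$ chosen with knowledge of $\theta_n$ and $G_{kn}$. It converges to the corresponding risk $r_k$ for $(\theta,G_k)$, and
$$
r_k\le r_k^\circ:=\frac{\gamma_k\Delta_k}{\gamma_k+\Delta_k}<\gamma_k .
\tag{2.4}
$$
Equality $r_k=r_k^\circ$ holds exactly when $G_k=N(\bar\mu_k,\Delta_k)$; see Section S.1. In that case we call $\mathcal S_k$ *normal*.

### 2.2. Parameter estimation

Conditioning on a statistic that is sufficient for the incidental parameter gives unbiased estimating equations [Lindsay (1982), Stefanski and Carroll (1987)]. Bickel and Ritov (1987) and van der Vaart (1996) obtained efficient errors-in-variables estimates for random incidental parameters. Pfanzagl (1993) and Strasser (1996) studied efficiency for nonrandom ones. Our first step adapts this theory to the nested design. It uses a growing family of equations [Newey (1990)] with regularized weights [Carrasco and Florens (2000)].

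#### Structural parameters

Write a direction in $\Theta$ as $h=(a,b,c)$, where $a$, $b$ and $c$ perturb the intercepts, slopes and variances, and $a_1=b_1=0$. Put $\dot\Sigma=\operatorname{diag}(c)$ and $\|x\|_P^2=x^\top Px$. For $k=1,2$, define the symmetric $7\times7$ matrix $I_k$ by
$$
h^\top I_kh=\|a+\bar\mu_kb\|_P^2+\frac{\|\Delta_kb+\gamma_k\dot\Sigma v\|_P^2}{\Delta_k+\gamma_k}
+\frac12\operatorname{tr}\{(\dot\Sigma P)^2\}+(r_k^\circ-r_k)\|b-\dot\Sigma v\|_P^2 .
\tag{2.5}
$$
The matrix $I_1$ is positive definite. Let
$$
V=(I_1+\lambda I_2)^{-1},
\tag{2.6}
$$
interpreted as a decreasing limit when $\lambda=\infty$.

We start from the estimate $\hat\theta$ of SKZ. It matches the sample mean and covariance matrix on $\mathcal A$ (with divisor $n$) to $\alpha+\beta\bar X$ and $\Sigma+\hat\Delta\beta\beta^\top$, where $\hat\Delta=S_{xy}S_{xz}/S_{yz}$.

Let $\psi$ range over the functions $1$, $t$, $\cos\omega t$ and $\sin\omega t$, where $\omega$ is a ratio of two positive integers not exceeding $\log n$. For $k=1,2$ and $\vartheta\in\Theta$, let $g_k(W;\vartheta)$ have entries
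$$
R_i\,\psi(T)\qquad\text{and}\qquad R_i^2-P_{ii},
$$
computed from (2.2) at $\vartheta$, with $i$ running over the available platforms. Let $\bar g_k(\vartheta)$ be its average over $\mathcal S_k$. The matrices
$$
-E_\vartheta(\partial g_k/\partial\vartheta^\top\mid T=t),\qquad E_\vartheta(g_kg_k^\top\mid T=t)
\tag{2.7}
$$
do not involve $\mu$. Let $\hat D_k$ and $\hat\Omega_k$ be their averages over $j\in\mathcal S_k$, evaluated at $\vartheta=\hat\theta$ and $t=T(W_j;\hat\theta)$. Set
$$
\hat M_k=\Big(\frac n{N_k}\hat\Omega_k+\frac{\mathrm{Id}}{\log n}\Big)^{-1},\qquad
\tilde\theta=\hat\theta+\Big(\sum_{k=1}^2\hat D_k^\top\hat M_k\hat D_k\Big)^{-1}\sum_{k=1}^2\hat D_k^\top\hat M_k\bar g_k(\hat\theta).
\tag{2.8}
$$

Three safeguards complete the definition.

- The terms with $k=2$ are omitted if $N_2<n/\log n$.
- The step from $\hat\theta$ is set to zero if it is undefined or longer than $n^{-1/2}\log n$.
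- The result is replaced by a fixed point of $\Theta$ if it lies outside $\Theta$, or if some $|\alpha_i|$, $|\beta_i|^{\pm1}$ or $\sigma_i^2$ exceeds $C_0\sqrt{\log n}$. Any constant $C_0>0$ may be used.

**Proposition 1.** *Under (2.1) and (2.3),*
$$
nE(\tilde\theta-\theta_n)(\tilde\theta-\theta_n)^\top\preceq V+o(1)\,\mathrm{Id}.
$$
*If $\lambda<\infty$ or $\mathcal S_2$ is not normal, then $\sqrt n(\tilde\theta-\theta_n)\to N(0,V)$ in distribution. In all cases $V\preceq\Gamma$, where $\Gamma$ is the asymptotic covariance of $\sqrt n(\hat\theta-\theta_n)$. Equality $V=\Gamma$ holds if and only if $\lambda=0$ and $\mathcal S_1$ is normal.*

In fact, the first three terms of (2.5) with $k=1$ give $\Gamma^{-1}$. The fourth term is the information in the shape of the expression distribution. The term $\lambda I_2$ is the information in genes without a qRT-PCR value.

#### Incidental parameters

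We use the criterion of the simulation study of SKZ,
$$
\operatorname{aMSE}_k(\hat\mu)=\frac1{N_k}\sum_{j\in\mathcal S_k}E(\hat\mu_j-\mu_j)^2 .
$$
Fix $k$, and write $N=N_k$ and $L=\log N$. Let $f$ be the average of the densities of the $W_j$, $j\in\mathcal S_k$. A prime denotes differentiation in the $Z$ coordinate, and $s=f'/f$. By Tweedie's formula [Robbins (1956)], the rule with risk $r_{kn}$ is
$$
\delta(W)=\eta(\theta_n)^\top\phi(W),\qquad
\eta(\theta)=\frac{(-\alpha_3,\,1,\,\sigma_3^2)^\top}{\beta_3},\qquad \phi(W)=(1,Z,s(W))^\top .
\tag{2.9}
$$

The function $s$ can be estimated without knowing $\theta$, a feature used in image denoising by Kim and Ye (2021). We use a windowed version of the Fourier kernel of Zhang (1997):
$$
J(x)=\prod_i\frac{\sin(4Lx_i)}{\pi x_i}e^{-Lx_i^2/2},\qquad
\hat f_{-j}(w)=\frac1N\sum_{i\in\mathcal S_k,\ i\ne j}J(w-W_i).
$$
Let $\Psi(x,y)$ be $y/(x_++1/N)$ truncated to $[-L,L]$, and put $\hat s_{-j}=\Psi(\hat f_{-j},\hat f_{-j}')$. The new calibrated estimates are
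$$
\tilde\mu_j=\frac{Z_j-\tilde\alpha_3+\tilde\sigma_3^2\,\hat s_{-j}(W_j)}{\tilde\beta_3},\qquad j\in\mathcal S_k .
\tag{2.10}
$$
Define the symmetric matrix $Q_k$ and the constant $\kappa_k$ by
$$
\beta_3^2\,h^\top Q_kh=(a_3+\bar\mu_kb_3)^2+\Delta_kb_3^2+\frac{c_3^2}{\sigma_3^2}-r_k\Big(b_3-\frac{\beta_3c_3}{\sigma_3^2}\Big)^2,
\qquad \kappa_k=\operatorname{tr}(Q_kV).
\tag{2.11}
$$
Finally, let $K_k$ be the number of intervals $[i,i+1)$, $i\in\mathbb Z$, that contain a level from $\mathcal S_k$.

**Proposition 2.** *Under (2.1) and (2.3), for $k=1,2,3$,*
$$
\operatorname{aMSE}_k(\tilde\mu)\le r_{kn}+\frac{\kappa_k+o(1)}n+O\Big(\frac{K_k\log^{10}N_k}{N_k}\Big).
\tag{2.12}
$$

Occupying $K$ unit intervals requires a sum of squares of order at least $K^3$, so (2.3) implies $K_k=O(N_k^{1/3})$. The last term therefore always tends to zero. It is $o(1/n)$ whenever $N_k/(n^{3/2}\log^{15}n)\to\infty$. For a bounded range of expression, $N_k/(n\log^{10}n)\to\infty$ suffices.

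By (2.4), the leading term is strictly below the limit $\gamma_k$ of SKZ on all three sets. Moreover, (2.12) bounds an actual expectation, whereas their expansion must be read as a delta-method approximation. Indeed, their estimate on $\mathcal S_3$ is $\bar X+(Z_j-\bar Z)S_{xy}/S_{yz}$. Given the $X$ and $Y$ data, $S_{yz}$ is a nondegenerate normal variable independent of $Z_j-\bar Z$, so this estimate has no finite mean.

### 2.3. Optimality

Fix the sizes $N_k$ and the limits in (2.3). Let $\mathcal N_n(\epsilon)$ be the set of functional systems satisfying three conditions:

- the structural parameter $\vartheta$ is within $\epsilon$ of $\theta$;
- each $G_{in}$ is within Lévy distance $\epsilon$ of $G_i$, and $|\Delta_{in}-\Delta_i|\le\epsilon$;
- $K_i\le\log N_i$ for each $i$.

Below, $r_{kn}$ is evaluated at the system inside the supremum.

**Proposition 3.** *Let $\epsilon>0$, and let $\breve\theta$ and $\breve\mu$ be arbitrary estimates based on all the data.*

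(i) *For every positive semidefinite $B$,*
$$
\liminf_n\ \sup_{\mathcal N_n(\epsilon)}nE(\breve\theta-\vartheta)^\top B(\breve\theta-\vartheta)\ge\operatorname{tr}(BV).
$$

(ii) *For every $k$, $\liminf_n\sup_{\mathcal N_n(\epsilon)}n\{\operatorname{aMSE}_k(\breve\mu)-r_{kn}\}\ge0$. If $N_k/n\to\infty$, this lower limit is at least $\kappa_k$.*

(iii) *If $N_k/(n\log^{11}n)\to\infty$, then*
$$
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\breve\mu}\ \sup_{\mathcal N_n(\epsilon)}n\{\operatorname{aMSE}_k(\breve\mu)-r_{kn}\}=\kappa_k .
$$
*The same holds with $\liminf$ in place of $\limsup$, and (2.10) attains the value.*

The competing estimates may depend on the centre of the neighborhood. The estimate (2.10) does not, so it is optimal at all centres simultaneously.

## 3. Application to genome-wide designs

The Brain sample analyzed by SKZ has $(N_1,N_2,N_3)=(409,6419,5949)$, which motivates the case $\lambda=\infty$. Suppose also that $\mathcal S_2$ is not normal, as is automatic for a bounded range of expression. Then $\kappa_k$ has a closed form. Put
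$$
\tau=\sigma_1^2+\gamma_2,\qquad \rho=\gamma_1+\frac{\sigma_1^4}{2\tau},\qquad \Lambda=\Delta_1-\frac{r_1\rho}{\rho-r_1}.
$$

By Section S.1, the kernel of $I_2$ consists of the directions with $a_i=x\beta_i$, $b_i=y\beta_i$ and $c_i=0$ for $i=2,3$, and $c_1=w\sigma_1^2$. On $\mathcal S_1$ we have $P\beta=0$ and $P_{11}=1/\tau$. Hence, on this kernel,
$$
\begin{aligned}
\tau\,h^\top I_1h&=(x+\bar\mu_1y)^2+\Delta_1y^2+\rho w^2-r_1(y+w)^2,\\
h^\top Q_kh&=(x+\bar\mu_ky)^2+(\Delta_k-r_k)y^2 .
\end{aligned}
$$
The minimum of the first form over $w$ is $(x+\bar\mu_1y)^2+\Lambda y^2$. Since $V$ inverts $I_1$ on the kernel,
$$
\kappa_k=(\sigma_1^2+\gamma_2)\Big\{1+\frac{(\bar\mu_k-\bar\mu_1)^2+\Delta_k-r_k}{\Lambda}\Big\}.
\tag{3.1}
$$

SKZ ask which genes should be assayed by qRT-PCR. For designs fixed before the measurements are taken, (3.1) gives an exact asymptotic criterion. The selected levels should have the same mean as the target set and a large variance. At a given variance, they should also have a small $r_1$, as well-separated clusters do.

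By (2.4), $\Lambda\ge\Delta_1^2/(\Delta_1+\gamma_2+\gamma_2^2/\tau)$. The published Brain estimates give $\gamma_2\approx0.681$ and $\tau\approx1.475$. At these values, if the gene sets share a mean and a variance $\Delta$, then $1.47<\kappa_k<1.48(2+1/\Delta)$.

## 4. Discussion

On large gene sets, Propositions 2 and 3 identify both terms of the minimax calibration risk. On $\mathcal A$ itself, and on sets of comparable size, only the leading term is shown to be optimal. The power of the logarithm in (2.12) has not been optimized. The results are asymptotic, and we make no claim about numerical performance at the sample sizes quoted above.

The gain from $\gamma_k$ to $r_k$ concerns average risk and comes from shrinkage, so (2.10) is biased for individual genes. If an asymptotically unbiased value is wanted, $\tilde\theta$ can be inserted in $T_j$. This keeps the limit law $N(\mu_j,\gamma_k)$ while using efficient structural estimates. Nonnormal errors and the multi-lab scenario are not treated here.

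## Supplementary material

Throughout, $C$ denotes constants that do not depend on $n$, and $n$ is large.

### S.1. Preliminaries

Fix a gene set and drop its index. Let $\mu\sim G$, with finite variance, be independent of the error vector $\varepsilon$. Then $R=P\varepsilon$ is independent of $(\mu,T)$, and
$$
W=\alpha+\beta T+\Sigma R,\qquad \Sigma^{-1}\varepsilon=R+(T-\mu)v .
$$
Put $u=E(\mu\mid T)=E(\mu\mid W)$. An average over genes of single-gene expectations is an expectation in this model with $G=G_{kn}$.

**The Bayes risk.** If $p$ is the density of $T$, then $u-T=\gamma p'(T)/p(T)$ and $\gamma-r=\gamma^2\int p'^2/p$. Under (2.3), $p$ and $p'$ converge pointwise. Let $\varphi$ be the $N(0,\gamma)$ density. By Cauchy–Schwarz, $p'^2/p\le(\varphi'^2/\varphi)*G$. This bound converges pointwise, and its integral $1/\gamma$ converges to the integral of its limit. Generalized dominated convergence gives $r_{kn}\to r_k$.

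The best linear rule and $\operatorname{Var}G_k\le\Delta_k$ give (2.4). Equality requires $\operatorname{Var}G_k=\Delta_k$ and a linear $u$. Then $\log p$ is quadratic, so $G_k$ is normal. The converse is immediate.

**The score.** For fixed $\mu$, the score of $W$ in direction $h$ is
$$
R^\top\{a+\mu b+(T-\mu)\dot\Sigma v\}+\tfrac12\{R^\top\dot\Sigma R-\operatorname{tr}(\dot\Sigma P)\}
$$
plus a function of $(\mu,T)$. Its conditional expectation given $W$ is therefore
$$
\ell_h=R^\top\{a+ub+(T-u)\dot\Sigma v\}+\tfrac12\{R^\top\dot\Sigma R-\operatorname{tr}(\dot\Sigma P)\}
\tag{S.1}
$$
plus a function of $T$. Note that $E(\ell_h\mid T)=0$.

With $\Delta=\operatorname{Var}G$, we have $\operatorname{Var}u=\Delta-r$, $\operatorname{Var}(T-u)=\gamma-r$ and $\operatorname{Cov}(u,T-u)=r$. Thus
$$
E\ell_h^2=\|a+\bar\mu b\|_P^2+\Delta\|b\|_P^2+\gamma\|\dot\Sigma v\|_P^2-r\|b-\dot\Sigma v\|_P^2+\tfrac12\operatorname{tr}\{(\dot\Sigma P)^2\}.
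$$
Completing the square gives (2.5). Write $I_{kn}$ for this matrix at $(\theta_n,G_{kn})$, so that $I_{kn}\to I_k$.

We have $E_\vartheta\{g(W;\vartheta)\mid\mu,T\}=0$. Differentiating $E_\vartheta\{g(W;\vartheta)\mid\mu\}=0$ and averaging over $G$ therefore gives
$$
-E(\partial g/\partial\vartheta^\top)\,h=E(g\,\ell_h).
\tag{S.2}
$$

**The kernels.** Suppose $h^\top I_1h=0$. Then $P\dot\Sigma P=0$, so the quadratic form $\dot\Sigma$ vanishes on $\beta^\perp$. Testing it on vectors with two nonzero coordinates gives $c_i/\beta_i^2+c_{i'}/\beta_{i'}^2=0$ for all three pairs, whence $c=0$. Next, $Pb=Pa=0$ and $a_1=b_1=0$ force $a=b=0$. Thus $I_1$ is positive definite. So is the matrix $I_1^\circ$ obtained by deleting the last term of (2.5).

On $\mathcal S_2$, $P$ is a positive multiple of $oo^\top$, where $o=(\beta_3,-\beta_2)^\top$. The linear forms
$$
o^\top a,\qquad o^\top b,\qquad o^\top\dot\Sigma o=\beta_3^2c_2+\beta_2^2c_3,\qquad
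o^\top\dot\Sigma v=\beta_2\beta_3\Big(\frac{c_2}{\sigma_2^2}-\frac{c_3}{\sigma_3^2}\Big)
\tag{S.3}
$$
are independent. If $\mathcal S_2$ is not normal, $\ker I_2$ is their common kernel, and $I_2$ has its maximal rank $4$. If it is normal, $\ker I_2$ is given by
$$
o^\top(a+\bar\mu_2b)=o^\top(\Delta_2b+\gamma_2\dot\Sigma v)=o^\top\dot\Sigma o=0 .
\tag{S.4}
$$
For $\lambda=\infty$, block inversion gives $V=A(A^\top I_1A)^{-1}A^\top$, where the columns of $A$ form a basis of $\ker I_2$.

### S.2. Proof of Proposition 1

Let $\pi_n$ denote a fixed power of $\log n$, which may change from line to line. Write $O_*(x_n)$ for a quantity bounded by $\pi_nx_n$ outside an event of probability $O(\log^{-3}n)$. By Markov's inequality, a first moment bound $\pi_nx_n$ implies such a bound.

We consider only the sets used in (2.8), so $N_k\ge n/\log n$. Let $D_k$ and $\Omega_k$ be the expectations of (2.7) under $(\theta_n,G_{kn})$. Define $M_k$ from $\Omega_k$ as in (2.8), and put $H=\sum_kD_k^\top M_kD_k$. These matrices have dimensions and norms at most $\pi_n$.

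**Step 1: the equations capture the information.** Trigonometric polynomials with rational frequencies are dense in $L^2$ of any probability measure on $\mathbb R$, by uniqueness of Fourier transforms. Given $\epsilon>0$, choose such a polynomial $\psi_0$ with $E\{T+\psi_0(T)-\mu\}^2<r_k+\epsilon$ under $(\theta,G_k)$. Since $\psi_0$ is bounded and continuous, this risk is the limit of the risks under $(\theta_n,G_{kn})$. Under the latter law, therefore, $E\{T+\psi_0(T)-u\}^2<\epsilon$ eventually.

Replace $u$ by $T+\psi_0(T)$ in (S.1). For large $n$ the result has the form $x_h^\top g_k$, with $|x_h|\le C_\epsilon|h|$. By (S.2),
$$
2x_h^\top D_kh-x_h^\top\Omega_kx_h=E\ell_h^2-E(\ell_h-x_h^\top g_k)^2\ge h^\top I_{kn}h-C\epsilon|h|^2 .
$$
Also,
$$
h^\top D_k^\top M_kD_kh=\sup_x\Big\{2x^\top D_kh-\frac n{N_k}x^\top\Omega_kx-\frac{|x|^2}{\log n}\Big\}.
$$
Take $x=x_h$ for $k=1$. For $k=2$ take $x=\lambda'x_h$, where $\lambda'=0$ or $0<\lambda'<\lambda$. Since $\epsilon$ is arbitrary, $H\succeq I_1+\lambda'I_2-o(1)\mathrm{Id}$. Letting $\lambda'\to\lambda$ yields
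$$
H^{-1}\preceq V+o(1)\,\mathrm{Id}.
\tag{S.5}
$$

**Step 2: linearization.** Near the limiting moments, $\hat\theta$ is a smooth function of the sample moments on $\mathcal A$. Their random parts are normal variables with variance $O(1/n)$ and averages of products of errors. Normal tail bounds and Bernstein's inequality give, for every fixed $q$,
$$
\Pr\{|\hat\theta-\theta_n|>\tfrac13n^{-1/2}\log n\}=O(n^{-q}).
\tag{S.6}
$$

The derivatives of $R$ and $T$ in $\vartheta$ are affine in $W=\alpha+\beta T+\Sigma R$. Hence each entry of (2.7) is a combination, with coefficients smooth in $\vartheta$, of boundedly many functions $\chi$ of the form $\psi\tilde\psi$ or $\psi'$. These satisfy
$$
|\chi(t)|\le\pi_n(1+t^2),\qquad |\chi'(t)|\le\pi_n(1+|t|).
$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\chi(T_j)\le\pi_n(1+\mu_j^2)$. So the averages of (2.7) at $\theta_n$ are within $O_*(n^{-1/2})$ of their expectations. Moving to $\hat\theta$ changes them by at most $\pi_n|\hat\theta-\theta_n|N_k^{-1}\sum_j(1+|W_j|^2)$. Since $\|\hat M_k\|,\|M_k\|\le\log n$, we obtain
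$$
\hat D_k-D_k=O_*(n^{-1/2}),\qquad \hat M_k-M_k=O_*(n^{-1/2}).
$$

At $\theta_n$, every entry of $g_k(W_j)$ and of its derivative has variance at most $\pi_n(1+\mu_j^2)$. For a small displacement $h$, the Taylor remainder of $g_k(W_j;\cdot)$ is at most
$$
\pi_n(1+|R_j|)(1+|W_j|^2)|h|^2 .
$$
This is immediate for the polynomial entries. For the trigonometric entries, write the displaced value as $R\psi(T_h)+(R_h-R)\psi(T_h)$ and expand both terms. Consequently $\bar g_k(\theta_n)=O_*(n^{-1/2})$ and
$$
\bar g_k(\hat\theta)=\bar g_k(\theta_n)-D_k(\hat\theta-\theta_n)+O_*(n^{-1}).
\tag{S.7}
$$
Before the last two safeguards are applied, (2.8) thus gives
$$
\tilde\theta-\theta_n=U+O_*(n^{-1}),\qquad U=H^{-1}\sum_kD_k^\top M_k\bar g_k(\theta_n).
\tag{S.8}
$$
Here $EU=0$. Since $(n/N_k)\Omega_k\preceq M_k^{-1}$, we have $V_n:=nEUU^\top\preceq H^{-1}$.

**Step 3: moments.** Given all the $T_j$, the vector $\sqrt nU$ is a centered polynomial of degree two in normal variables. By Step 2, its conditional covariance is $V_n+O_*(n^{-1/2})$. The fourth moment of such a polynomial is at most a constant times its squared variance. Hence
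$$
\Pr(\sqrt n|U|>\tfrac13\log n)=O(\log^{-3}n).
$$
It follows that (S.8) remains true with the safeguards.

Off the event in (S.6), we always have $|\tilde\theta-\theta_n|\le2n^{-1/2}\log n$. On that event, $|\tilde\theta|\le\pi_n$. The exceptional event in (S.8) therefore contributes $O(1/\log n)$ to $nE|\tilde\theta-\theta_n|^2$. With (S.5), this proves the first assertion.

The same bounds and Taylor's theorem show that $x=\eta(\tilde\theta)-\eta(\theta_n)$ satisfies
$$
nExx^\top\preceq\dot\eta V\dot\eta^\top+o(1)\mathrm{Id},\qquad (E|x|^4)^{1/4}\le Cn^{-1/2}\log n,\qquad |\eta(\tilde\theta)|\le C\log n,
\tag{S.9}
$$
where $\dot\eta$ is the Jacobian of $\eta$ at $\theta$.

**Step 4: normality.** By (S.2), $E\{U\sum_{j\in\mathcal B}\ell_h(W_j)\}=h$. Cauchy–Schwarz then gives
$$
V_n\succeq\{I_{1n}+(N_2/n)I_{2n}\}^{-1}.
$$
The right side tends to $V$ if $\lambda<\infty$. It also does so if $\lambda=\infty$ and $\mathcal S_2$ is not normal. In that case $I_{2n}$ has rank $4$ eventually, so its kernel converges and its positive eigenvalues stay bounded away from zero. Thus $V_n\to V$ in both cases.

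Conditionally on the $T_j$, a fixed linear combination of $\sqrt nU$ can be diagonalized as $\sum_i\{x_i\zeta_i+y_i(\zeta_i^2-1)\}$. Here the $\zeta_i$ are independent standard normal variables and $\max|y_i|\le\pi_nn^{-1/2}$. Its cumulant of order $q\ge3$ is at most $C_q\max|y_i|^{q-2}$ times its variance in absolute value. This proves the normal limit.

**Step 5: comparison with $\Gamma$.** The moment equations for $\hat\theta$, together with $P\beta=0$ and $P\Sigma P=P$, show that the averages of $R$, $RT$ and $RR^\top-P$ over $\mathcal A$ vanish at $\hat\theta$. The corresponding blocks of $D_1$ and $\Omega_1$ depend on $G_{1n}$ only through its mean and variance. Their limits can thus be computed for the distribution $N(\bar\mu_1,\Delta_1)$.

For that distribution $u$ is linear, so the seven coordinates of (S.1) are fixed linear combinations of these entries of $g_1$. By (S.2), their covariance matrix and negative expected derivative both equal $I_1^\circ$. Applying (S.7) to these combinations shows that the linear part of $\sqrt n(\hat\theta-\theta_n)$ has limiting covariance $\Gamma=(I_1^\circ)^{-1}$. The remaining assertions follow from (2.5) and (2.6). ∎

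### S.3. Proof of Proposition 2

Fix $k$ and write $K=K_k$. Put
$$
e_j=\delta(W_j)-\mu_j,\qquad z_j=\hat s_{-j}(W_j)-s(W_j).
$$
Under $(\theta_n,G_{kn})$,
$$
s(W)=-\frac{E(\varepsilon_3\mid W)}{\sigma_3^2},\qquad
\delta(W)-\mu=\frac{\varepsilon_3-E(\varepsilon_3\mid W)}{\beta_3}.
\tag{S.10}
$$
By Jensen's inequality, both variables are uniformly sub-Gaussian.

**Lemma.** *We have $\sum_jEz_j^2\le CKL^7$ and $|\sum_jEz_je_j|\le CKL^{10}$.*

*Proof.* Let $f_j$ be the density of $W_j$ and put $F=f+1/N$. The balls of radius $C\sqrt L$ about the points $EW_j$ have a union of volume at most $CKL^{3/2}$. For large $C$, the integral of $Nf$ outside this union is at most one. Thus
$$
E\{1/F(W)\}=\int f/F\le\int\min(1,Nf)\le CKL^{3/2}.
\tag{S.11}
$$
Splitting at the same radius gives $|\nabla f_j|\le C\sqrt L(f_j+1/N)$. Averaging over $j$ yields $F(w+x)\le F(w)e^{C\sqrt L|x|}$.

The Gaussian factor in $J$ absorbs $e^{C\sqrt L|x|}$. The function $\sin(4Lx)/(\pi x)$ and its derivative have squared $L^2$ norms $O(L)$ and $O(L^3)$. As the dimension is at most three,
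$$
J^2*f\le CL^3F,\qquad J'^2*f\le CL^5F,\qquad |J|\le CL^3,\qquad |J'|\le CL^4 .
$$

The Fourier transform of $J$ is $\prod_i\Pr(|t_i+\sqrt L\zeta|\le4L)$, where $\zeta\sim N(0,1)$. It lies in $[0,1]$ and is within $6N^{-2}$ of one when $\max|t_i|\le2L$. By Fourier inversion, $J*f-f$ and $J'*f-f'$ are uniformly $O(N^{-2})$, while $J*f_j$ and $J'*f_j$ are bounded. The biases of $\hat f_{-j}$ and $\hat f_{-j}'$ are therefore $O(1/N)$. Since $F\ge1/N$, at every point
$$
E(\hat f_{-j}-f)^2\le CL^3F/N,\qquad E(\hat f_{-j}'-f')^2\le CL^5F/N .
\tag{S.12}
$$
The same bounds hold for the full-sample estimate $\hat f$.

For $q>0$, the truncations of $qt$ and $t$ to $[-L,L]$ differ by at most $L|q-1|$. Hence
$$
|\Psi(x,y)-\Psi(\tilde x,\tilde y)|\le\frac{|y-\tilde y|+L|x-\tilde x|}{x_++1/N}.
\tag{S.13}
$$
With $s^\circ=\Psi(f,f')$, we get
$$
E(\hat s_{-j}-s^\circ)^2\le\frac{CL^5}{NF},\qquad |s^\circ-s|\le\frac L{NF}+(|s|-L)_+ .
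$$
Now $\hat s_{-j}$ is independent of $W_j$, and $NF\ge1$. Integrating against $f_j$ and summing gives
$$
\sum_jEz_j^2\le CL^5\int f/F+CN\,E(|s(W)|-L)_+^2\le CKL^7 .
$$

For the second bound, let $\hat s=\Psi(\hat f,\hat f')$. For every $w$ we have $\sum_j\{\delta(w)-\mu_j\}f_j(w)=0$. Therefore
$$
\sum_jEz_je_j=\sum_j\int E\{\hat s_{-j}(w)-\hat s(w)\}\,\{\delta(w)-\mu_j\}f_j(w)\,dw .
$$
Chebyshev's inequality and (S.12) give
$$
E\frac1{\hat f_++1/N}\le\frac2F+N\Pr(|\hat f-f|>F/2)\le\frac{CL^3}F .
$$
By (S.13) and the uniform bounds on $J$ and $J'$, it follows that $E|\hat s_{-j}-\hat s|\le CL^7/(NF)$. Thus
$$
\Big|\sum_jEz_je_j\Big|\le CL^7E\frac{|\delta(W)-\mu|}{F(W)}
\le CL^7\Big\{L\int f/F+N\,E(|\delta(W)-\mu|-L)_+\Big\}.
$$
By (S.10) and (S.11), this is at most $CKL^{10}$. ∎

We now prove (2.12). Let $\Phi_n=E\phi\phi^\top$ under $(\theta_n,G_{kn})$; this matrix is bounded. Differentiate $\eta^\top\phi$ in direction $h$ with $\phi$ held fixed. By (S.10), the result is
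$$
-\beta_3^{-1}E(a_3+b_3\mu+c_3\varepsilon_3/\sigma_3^2\mid W).
$$
Given $W$, we have $\varepsilon_3=Z-\alpha_3-\beta_3\mu$. Subtracting the expected conditional variance from the second moment gives the form (2.11). Hence $\dot\eta^\top\Phi_n\dot\eta\to Q_k$.

Put $\phi_j=\phi(W_j)$ and $\hat\Phi=N^{-1}\sum_j\phi_j\phi_j^\top$. Conditional Jensen in (S.10) bounds $E(Z^2s^2)$ and $E\{Z^2(\delta-\mu)^2\}$ by $CE(Z^2\varepsilon_3^2)\le C$. Also $\operatorname{Var}(Z_j^2)\le C(1+\mu_j^2)$ and $\sum_jE\phi_je_j=0$. Independence across genes gives
$$
E\|\hat\Phi-\Phi_n\|^2\le\frac CN,\qquad E\Big|\frac1N\sum_j\phi_je_j\Big|^2\le\frac CN .
\tag{S.14}
$$

With $x$ as in (S.9) and $\tilde\eta=\eta(\tilde\theta)$,
$$
\tilde\mu_j-\mu_j=e_j+x^\top\phi_j+\tilde\eta_3z_j .
$$
Let $\langle\cdot,\cdot\rangle_N$ be the inner product that averages over $\mathcal S_k$. Recall that $N\ge\sqrt n$, so $\log n\le2L$. By (S.9), (S.14) and the lemma, the three squared terms satisfy
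$$
\begin{gathered}
E\|e\|_N^2=r_{kn},\qquad E\|\tilde\eta_3z\|_N^2\le CKL^9/N,\\
E\|x^\top\phi\|_N^2\le Ex^\top\Phi_nx+\frac{C\log^2n}{n\sqrt N}\le\frac{\kappa_k+o(1)}n .
\end{gathered}
$$
For the cross terms, put $B_n=\{KL^9/(nN)\}^{1/2}$. Cauchy–Schwarz gives
$$
E|\langle x^\top\phi,e\rangle_N|\le C(nN)^{-1/2}\le CB_n,\qquad E|\langle x^\top\phi,\tilde\eta_3z\rangle_N|\le CB_n .
$$
Writing $\tilde\eta_3=\eta_3(\theta_n)+x_3$, the lemma and Hölder's inequality give
$$
|E\langle\tilde\eta_3z,e\rangle_N|\le\frac{CKL^{10}}N+(Ex_3^4)^{1/4}(E\|z\|_N^2)^{1/2}(E\|e\|_N^4)^{1/4}\le\frac{CKL^{10}}N+CB_n .
$$
Finally, $B_n\le1/(nL)+KL^{10}/N$. Adding the terms proves (2.12). ∎

### S.4. Proof of Proposition 3

We may take $\epsilon<1/4$.

**Step 1: reduction to finite normal mixtures.** It suffices to treat the case where each $G_i$ has variance $\Delta_i$ and is the law of $\bar\mu_i+\xi_i+\sqrt{\nu_i}\,\zeta$. Here $\xi_i$ is centered and finitely valued, $\nu_i>0$, and $\zeta\sim N(0,1)$ is independent of $\xi_i$.

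Indeed, a normal set already has this form with $\xi_i=0$. Any other pair $(G_i,\Delta_i)$ is a limit of such pairs: discretize $G_i$, add two remote atoms of small mass if $\operatorname{Var}G_i<\Delta_i$, and convolve with a narrow normal law. Along this approximation $\bar\mu_i$ and $r_i$ converge, so close approximants are not normal and $\ker I_2$ is unchanged. By Section S.1, $V$ and $\kappa_k$ converge. Moreover, the $\epsilon/2$ neighborhood of a close approximant is contained in $\mathcal N_n(\epsilon)$.

**Step 2: a least favorable family.** Let $\vartheta$ be near $\theta$, with components $(\alpha^*,\beta^*,\Sigma^*)$. Draw all levels independently, those in $\mathcal S_i$ from the law of $p+q\xi_i+\sqrt\nu\,\zeta$. Given $\xi_i$, the vector $W$ is then normal with mean $\alpha^*+p\beta^*+\xi_iq\beta^*$ and covariance $\Xi=\Sigma^*+\nu\beta^*\beta^{*\top}$.

Let $t=\gamma_iv$, computed at $\theta$. Choose $(p,q,\nu)$ so that
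$$
t^\top(\alpha^*+p\beta^*),\qquad q\,t^\top\beta^*,\qquad t^\top\Xi t
\tag{S.15}
$$
keep the values they have at $\vartheta=\theta$ and $(p,q,\nu)=(\bar\mu_i,1,\nu_i)$. Since $t^\top\beta=1$ and $\nu_i>0$, this defines smooth functions of $\vartheta$ near $\theta$, with $\nu>0$. The resulting family of finite normal mixtures is differentiable in quadratic mean. In it, the law of $T=T(W;\theta)$ does not depend on $\vartheta$.

On $\mathcal S_3$, $T$ determines $W$, so the law of the data is constant. On $\mathcal S_1$ and $\mathcal S_2$, the score at $\theta$ is $\ell_h$ plus a function of $T$. This follows from Section S.1, because varying the distribution of $\mu$ at fixed $\theta$ affects only the law of $T$. The score has conditional mean zero given $T$, since that law is constant in our family. Hence the score is exactly $\ell_h$, and the information per gene is $I_i$.

If $\lambda=\infty$, we restrict $\vartheta$ further. With $o$ as in (S.3), computed at $\theta$, require that on $\mathcal S_2$ the quantities
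$$
o^\top(\alpha^*+p\beta^*),\qquad o^\top\Xi t,\qquad o^\top\Xi o,\qquad\text{and, if }\xi_2\not\equiv0,\quad q\,o^\top\beta^*
\tag{S.16}
$$
remain constant. Since $t$ and $o$ form a basis, (S.15) and (S.16) fix the law of $W$ on $\mathcal S_2$. The differentials of (S.16) at $\theta$ are
$$
o^\top(a+\bar\mu_2b),\qquad o^\top(\nu_2b+\gamma_2\dot\Sigma v),\qquad o^\top\dot\Sigma o,\qquad o^\top b .
$$
By (S.3) they are independent. By (S.3) and (S.4), the common kernel of those in use is $\ker I_2$; note that $\nu_2=\Delta_2$ in the normal case. The implicit function theorem shows that (S.16) defines a smooth manifold with tangent space $\ker I_2$.

For every $\lambda$, the full experiment is therefore locally asymptotically normal at rate $\sqrt n$. Its inverse information, expressed in the coordinates $\vartheta$, is $V$.

We use the Hájek–Le Cam local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5]. In this setting it states the following. Let $\chi$ be a differentiable parameter with Jacobian $\dot\chi$, let $\breve\chi$ be any estimates, and let $l(y)=\min(y^\top By,M)$ with $B\succeq0$. Then
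$$
\lim_{D\to\infty}\liminf_n\sup_{|\vartheta-\theta|\le D/\sqrt n}E_\vartheta\,l\big(\sqrt n\{\breve\chi-\chi(\vartheta)\}\big)\ge E\,l\big(N(0,\dot\chi V\dot\chi^\top)\big),
\tag{S.17}
$$
where $\vartheta$ ranges over our family. As $M\to\infty$, the right side tends to $\operatorname{tr}(B\dot\chi V\dot\chi^\top)$.

**Step 3: return to fixed levels.** Let $\mathcal E$ be the event that $\vartheta$ and the sampled levels form a system in $\mathcal N_n(\epsilon)$. The levels are uniformly sub-Gaussian and $N_i\ge\sqrt n$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to $G_{in}$, Bernstein's inequality to its first two moments, and a union bound to $\max_{j\in\mathcal S_i}|\mu_j|>\frac13\log N_i$. These show that $\Pr(\mathcal E^c)$ decays faster than every power of $n$, uniformly for $|\vartheta-\theta|\le D/\sqrt n$.

Conditionally on the levels, the data follow the functional model. Since $l$ is bounded, (S.17) with $\chi(\vartheta)=\vartheta$ proves (i).

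For (ii), note that $\|\mu\|_N$ on $\mathcal S_k$ is bounded over $\mathcal N_n(\epsilon)$, because the median and variance are bounded. Projecting $\breve\mu$ onto a ball that contains all these vectors cannot increase its loss there. We may thus assume $\|\breve\mu\|_N\le C$. By Cauchy–Schwarz, $\mathcal E^c$ then contributes $o(1/n)$ to the expected loss.

Let $\delta_\vartheta(W_j)$ be the posterior mean of $\mu_j$ in the family of Step 2. It is also the posterior mean given all the data. For every realization of the levels, the average risk of $\delta_\vartheta$ is at least $r_{kn}$. This is the usual comparison of compound and empirical Bayes regret [Polyanskiy and Wu (2021)]. Using $r_{kn}\ge0$ and orthogonality,
$$
\begin{aligned}
\Pr(\mathcal E)\sup_{\mathcal N_n(\epsilon)}\{\operatorname{aMSE}_k(\breve\mu)-r_{kn}\}
&\ge E_\vartheta\|\breve\mu-\mu\|_N^2-E_\vartheta\|\delta_\vartheta-\mu\|_N^2-o(1/n)\\
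&=E_\vartheta\|\breve\mu-\delta_\vartheta\|_N^2-o(1/n).
\end{aligned}
\tag{S.18}
$$
This proves the first assertion of (ii).

**Step 4: the constant.** Suppose $N_k/n\to\infty$. Then either $k=3$, or $k=2$ and $\lambda=\infty$. In both cases, the law of $W$ on $\mathcal S_k$ does not depend on $\vartheta$. Tweedie's formula therefore gives $\delta_\vartheta=\eta(\vartheta)^\top\phi$ with a single function $\phi$, free of $\vartheta$.

Let $\breve\eta$ be the minimum-norm least squares coefficient of the $\breve\mu_j$ on the $\phi(W_j)$. It is a statistic, and orthogonal projection gives
$$
\|\breve\mu-\delta_\vartheta\|_N^2\ge\{\breve\eta-\eta(\vartheta)\}^\top\hat\Phi\{\breve\eta-\eta(\vartheta)\}.
$$
The vector $\phi$ lies almost surely in the range of $\Phi=E\phi\phi^\top$. For every $\epsilon'>0$, the law of large numbers thus gives $\hat\Phi\succeq(1-\epsilon')\Phi$ with probability tending to one. This probability does not depend on $\vartheta$.

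Apply (S.17) with $\chi=\eta$ and $B=\Phi$, and let $M\to\infty$ and $\epsilon'\to0$. By (S.18), the lower limit in (ii) is at least
$$
\operatorname{tr}(\dot\eta^\top\Phi\dot\eta V)=\operatorname{tr}(Q_kV)=\kappa_k ,
$$
where $\dot\eta^\top\Phi\dot\eta=Q_k$ by the calculation in Section S.3.

**Step 5: attainment.** If $\epsilon_n\to0$, every sequence of systems in $\mathcal N_n(\epsilon_n)$ satisfies (2.3) and $K_k\le\log N_k$. The size condition in (iii) implies $n\log^{11}N_k/N_k\to0$. Proposition 2, which also holds along subsequences, gives
$$
\limsup_n n\{\operatorname{aMSE}_k(\tilde\mu)-r_{kn}\}\le\kappa_k
$$
for every such sequence. A diagonal argument yields the upper bound in (iii), and (ii) gives the lower bound. ∎

## References

Barnett, V. D. (1969). Simultaneous pairwise linear structural relationships. *Biometrics* **25** 129–142.

Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.* **15** 513–540.

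Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16** 797–834.

Chen, J. (2022). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Fuller, W. A. (1987). *Measurement Error Models*. Wiley, New York.

Ignatiadis, N. and Wager, S. (2019). Covariate-powered empirical Bayes estimation. arXiv:1906.01611.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

Kim, K. and Ye, J. C. (2021). Noise2Score: Tweedie's approach to self-supervised image denoising without clean images. arXiv:2106.07009.

Lindsay, B. (1982). Conditional score functions: Some optimality results. *Biometrika* **69** 503–512.

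Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica* **58** 809–837.

Pfanzagl, J. (1993). Incidental versus random nuisance parameters. *Ann. Statist.* **21** 1663–1691.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. *J. Amer. Statist. Assoc.* **85** 163–171.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 157–163.

Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* **74** 703–716.

Strasser, H. (1996). Asymptotic efficiency of estimates for models with incidental nuisance parameters. *Ann. Statist.* **24** 879–901.

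Sun, Z., Kuczek, T. and Zhu, Y. (2014). Statistical calibration of qRT-PCR, microarray and RNA-Seq gene expression data with measurement error models. *Ann. Appl. Stat.* **8** 1022–1044. arXiv:1212.6690.

van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Ann. Statist.* **24** 862–878.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statist. Sinica* **7** 181–193.

Zhong, X., Su, C. and Fan, Z. (2022). Empirical Bayes PCA in high dimensions. *J. R. Stat. Soc. Ser. B* **84** 853–878.
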